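# Duality Laws in Paraconsistent Modal Logic: a Decidability Dichotomy over Confluent Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the paraconsistent modal logic $\mathsf{CN4K}^\pm$ of Gao, Kozhemiachenko and Olivetti, with finitely many agents, over forward and backward confluent frames. We extend it with *links*: axioms of four kinds, each saying classically that one accessibility relation is contained in another. We give a combinatorial condition on a set of links that is necessary and sufficient for decidability. When it fails, the logic is undecidable already at modal depth one. In particular, adding just one of the laws $\Box\phi\leftrightarrow{\sim}\lozenge{\sim}\phi$ and $\lozenge\phi\leftrightarrow{\sim}\Box{\sim}\phi$ to the logic of these frames makes it undecidable, whereas it is decidable with both or with neither. The same dichotomy holds for Fischer Servi's logic $\mathsf{IK}$ with finitely many modalities.

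**Keywords:** intuitionistic modal logic · paraconsistent logic · Nelson logic · confluence · undecidability.

## 1 Introduction

Over intuitionistic logic, $\Box$ and $\lozenge$ are not interdefinable. Nelson's strong negation ${\sim}$ [1] can restore their duality, but it need not: the states used to verify a modal statement may differ from those used to falsify it. Gao, Kozhemiachenko and Olivetti [5] obtain five decidable logics by choosing which of these accessibility relations coincide. They also notice that the axioms do not combine as the frame classes do: two of their calculi, taken together, do not prove the duality laws that hold on their common frames.

The frames of [5] do not connect accessibility with the intuitionistic preorder. The earlier systems of Odintsov and Wansing [12] and Sherkhonov [15] do, by confluence conditions as in Fischer Servi's $\mathsf{IK}$ [4]. The programme proposed in [5] is to chart the logics determined by such connecting conditions and to equip them with decision procedures. The prospects look good. $\mathsf{IK}$ is decidable [7,16], and so are $\mathsf{IK4}$ and $\mathsf{IS4}$ [3,6,13]. Moreover, the axioms of [5] do not nest modalities, and finitely many such axioms always give a decidable logic over a classical base [9].

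We determine exactly when decision procedures exist for one part of this hierarchy. Our base logic $\mathsf{IN4K}^\pm$ has, for each agent, one confluent relation for verification and one for falsification. We extend it with *links*, which are the two halves of either duality law and the two Fischer Servi connecting axioms, written for any pair of relations. We prove the following.

1. A set of links gives a decidable logic if and only if it is *tame*, a condition that can be tested in polynomial time. Otherwise the logic is undecidable at modal depth one, with or without the axioms of reflexivity, seriality and transitivity.
2. For one agent, 199 of the 256 sets of links give undecidable logics. The others give exactly six logics.
3. The anomaly noticed in [5] becomes undecidability over confluent frames. The two logics concerned are decidable, and so is the logic of their common frames, but their sum is not.

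The first result also holds for multimodal $\mathsf{IK}$. For instance, bimodal $\mathsf{IK}$ with the single extra axiom $\Box_1\phi\to\Box_2\phi$ is undecidable.

The closest undecidability results we know of concern intuitionistic first-order logic with two variables [8] and intuitionistic grammar logics [10]. The latter result is inherited from classical logic by a negative translation. That method cannot apply to links, since their classical counterparts are decidable. Our reduction uses the fact that a confluent relation is a bisimulation for the preorder, so a formula can force it to act as a substitution. Links then force a propositional theory to be closed under this substitution. The proofs of two lemmas that follow known methods are in the appendix.

## 2 Nelson's modal logic over confluent frames

Fix a finite non-empty set $A$ of agents and put $J=A\times\{+,-\}$. Formulas are built from variables with ${\sim},\wedge,\vee,\to$ and $\Box^a,\lozenge^a$ for $a\in A$. A formula is *positive* if it uses only $\wedge,\vee,\to$. We set
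$$\Box_{a,+}=\Box^a,\qquad \lozenge_{a,+}=\lozenge^a,\qquad \Box_{a,-}={\sim}\lozenge^a{\sim},\qquad \lozenge_{a,-}={\sim}\Box^a{\sim}.$$
When there is one agent, we omit $a$.

**Definition 1 (Frames).** A relation $R$ between two preordered sets is *confluent* if:

- (fc) $xRy$ and $x\le x'$ imply $x'Ry'$ for some $y'\ge y$;
- (bc) $xRy$ and $y\le y'$ imply $x'Ry'$ for some $x'\ge x$.

A *frame* is a tuple $\langle W,\le,(R_i)_{i\in J}\rangle$, where $\le$ is a preorder on $W\ne\varnothing$ and $R_i\subseteq W\times W$. It is *confluent* if every $R_i$ is.

Unions and converses of confluent relations are confluent. For one agent, our frames are the $\pm$-birelational frames of [5].

**Definition 2 (Models).** A *model* adds valuations $V^+,V^-$ that map variables to upward closed sets and give the support of truth ($\Vdash^+$) and of falsity ($\Vdash^-$) for variables. The relation $\Vdash^+$ treats $\wedge,\vee,\to$ intuitionistically, and ${\sim}$ exchanges $\Vdash^+$ with $\Vdash^-$. A state falsifies $\phi\wedge\chi$ if it falsifies a conjunct, $\phi\vee\chi$ if it falsifies both disjuncts, and $\phi\to\chi$ if it verifies $\phi$ and falsifies $\chi$. Finally,
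$$\begin{aligned}
x\Vdash^+\Box^a\phi&\iff\forall x'\ge x\ \forall y\in R_{a,+}(x'):y\Vdash^+\phi,\\
x\Vdash^+\lozenge^a\phi&\iff\forall x'\ge x\ \exists y\in R_{a,+}(x'):y\Vdash^+\phi,\\
x\Vdash^-\Box^a\phi&\iff\forall x'\ge x\ \exists y\in R_{a,-}(x'):y\Vdash^-\phi,\\
x\Vdash^-\lozenge^a\phi&\iff\forall x'\ge x\ \forall y\in R_{a,-}(x'):y\Vdash^-\phi.
\end{aligned}$$

From now on $\Vdash$ means $\Vdash^+$, and the words "true", "fails" and "valid" refer to it. Truth persists along $\le$. In a confluent model, for all $i\in J$,
$$x\Vdash\Box_i\phi\iff\forall x'\ge x\ \forall y\in R_i(x'):y\Vdash\phi,\qquad x\Vdash\lozenge_i\phi\iff\exists y\in R_i(x):y\Vdash\phi.\tag{1}$$

**Definition 3 (Links).** A *link* is one of the following schemes with $i\ne j$ in $J$. Its *condition* says that whenever $xR_iy$, there are $x'\ge x$ and $y'\ge y$ as in the last column.

| Name | Scheme | Condition |
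|---|---|---|
| $\mathbf{box}_{ij}$ | $\Box_j\phi\to\Box_i\phi$ | $x'R_jy$ |
| $\mathbf{dia}_{ij}$ | $\lozenge_i\phi\to\lozenge_j\phi$ | $xR_jy'$ |
| $\mathbf K_{ij}$ | $\Box_j(\phi\to\chi)\to(\lozenge_i\phi\to\lozenge_i\chi)$ | $xR_iy'$ and $x'R_jy'$ |
| $\mathbf{FS}_{ij}$ | $(\lozenge_j\phi\to\Box_i\chi)\to\Box_i(\phi\to\chi)$ | $x'R_iy$ and $x'R_jy'$ |

All four conditions follow from $R_i\subseteq R_j$, and they are equivalent to it when $\le$ is equality. The duality axiom $\Join_\Box$ of [5] consists of $\mathbf{box}_{+-}$ and $\mathbf{box}_{-+}$, and $\Join_\lozenge$ consists of $\mathbf{dia}_{+-}$ and $\mathbf{dia}_{-+}$. The axioms $\curlyvee_\Box$ and $\curlyvee_\lozenge$ of [5] are $\mathbf K_{-+}$ and $\mathbf K_{+-}$.

**Proposition 1.** *Each scheme in the table, also for $i=j$, is valid on the confluent frames satisfying its condition.*

*Proof.* The first three cases are immediate from (1) and persistence. For the last, let $x\Vdash\lozenge_j\phi\to\Box_i\chi$ and $x\le x_1R_iy_1\le y\Vdash\phi$. By (bc), $x_2R_iy$ for some $x_2\ge x_1$. The condition gives $x'\ge x_2$ with $x'R_iy$ and $x'\Vdash\lozenge_j\phi$. Hence $x'\Vdash\Box_i\chi$ and $y\Vdash\chi$. ∎

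## 3 Hilbert calculi for $\mathsf{IN4K}^\pm$ and its extensions

**Definition 4.** The calculus $\mathsf{IN4K}^\pm$ has the axioms of positive intuitionistic logic $\mathsf{Int}^+$, the negation axioms
$$\begin{gathered}
{\sim}{\sim}\phi\leftrightarrow\phi,\qquad {\sim}(\phi\wedge\chi)\leftrightarrow{\sim}\phi\vee{\sim}\chi,\qquad {\sim}(\phi\vee\chi)\leftrightarrow{\sim}\phi\wedge{\sim}\chi,\\
{\sim}(\phi\to\chi)\leftrightarrow\phi\wedge{\sim}\chi,\qquad {\sim}\Box^a\phi\leftrightarrow\lozenge_{a,-}{\sim}\phi,\qquad {\sim}\lozenge^a\phi\leftrightarrow\Box_{a,-}{\sim}\phi,
\end{gathered}$$
and, for each $i\in J$,
$$\Box_i(\phi\to\chi)\to(\Box_i\phi\to\Box_i\chi),\qquad \mathbf K_{ii},\qquad \lozenge_i(\phi\vee\chi)\to\lozenge_i\phi\vee\lozenge_i\chi,\qquad \mathbf{FS}_{ii}.$$
Its rules are modus ponens and necessitation for each $\Box_i$. We write $\mathsf{IN4K}^\pm\oplus S$ for the set of theorems obtained by adding the schemes in $S$.

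For one agent, deleting the last two schemes gives a presentation of $\mathsf{CN4K}^\pm$.

A formula is *normal* if it is built from literals $p,{\sim}p$ with $\wedge,\vee,\to,\Box_i,\lozenge_i$. These operations respect provable equivalence. The negation axioms therefore turn any formula effectively into a normal one that is provably equivalent to it and true at the same states.

Let $\mathsf L=\mathsf{IN4K}^\pm\oplus S$ for a set $S$ of links. A *theory* is a superset of $\mathsf L$ closed under modus ponens. It is *prime* if it contains a disjunct of each of its disjunctions. The set of all formulas counts as prime.

**Definition 5.** The *canonical model* $\mathfrak M^{\mathsf L}$ consists of the prime theories ordered by inclusion, with $V^+(p)=\{x\mid p\in x\}$, $V^-(p)=\{x\mid{\sim}p\in x\}$ and
$$xR_iy\iff \Box_i^{-1}x\subseteq y\text{ and }\lozenge_iy\subseteq x.$$
Here $\Box_i^{-1}x=\{\phi\mid\Box_i\phi\in x\}$ and $\lozenge_iy=\{\lozenge_i\phi\mid\phi\in y\}$.

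**Lemma 1.** *The model $\mathfrak M^{\mathsf L}$ is confluent, and $x\Vdash\phi$ iff $\phi\in x$. It satisfies the condition of every link provable in $\mathsf L$. If $\mathbf{box}_{ij}$ and $\mathbf{dia}_{ij}$ are both provable, then $R_i\subseteq R_j$.*

The remaining axioms and the rules are sound by Definition 2 and (1). So Proposition 1 and Lemma 1 give completeness.

**Theorem 1.** *For every set $S$ of links, $\mathsf{IN4K}^\pm\oplus S$ is the logic of the confluent frames satisfying the conditions of $S$.*

## 4 Decidability

**Definition 6.** Let $S$ be a set of links. Let $\preceq_\Box$ be the least preorder on $J$ with $i\preceq_\Box j$ whenever $\mathbf{box}_{ij}\in S$. Define $\preceq_\lozenge$ likewise from the links $\mathbf{dia}_{ij}$. We call $S$ *tame* if:

- (T1) $i\preceq_\lozenge j$ whenever $S$ contains a link with subscript $ij$;
- (T2) for every $i$ there is $i^\circ$ such that $i\preceq_\lozenge i^\circ$, and $i^\circ\preceq_\Box j$ for all $j$ with $i\preceq_\lozenge j$.

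Under (T1), $\preceq_\Box$ is contained in $\preceq_\lozenge$. Informally, (T2) says that $R_i$ has a cofinal part $R_{i^\circ}$ contained in every relation to which $R_i$ is linked.

The next proof adapts the idea of bounding models by modal depth, used for $\mathsf{IK}$ by Simpson [16] and Grefe [7]. Links are handled by ordering the labels of the edges.

**Theorem 2.** *If $S$ is tame, every formula outside $\mathsf L=\mathsf{IN4K}^\pm\oplus S$ fails in a finite confluent model of computably bounded size that satisfies the conditions of $S$. Hence $\mathsf L$ is decidable.*

*Proof.* Let $\phi\notin\mathsf L$ be normal, of modal depth $n$. Let $\Sigma$ be the set of its subformulas as a normal formula, with literals regarded as atoms. By Lemma 1 and tameness, $\mathfrak M^{\mathsf L}$ satisfies $R_k\subseteq R_i$ whenever $k\preceq_\Box i$. It also satisfies the condition of $\mathbf{dia}_{kk^\circ}$ for every $k$.

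Define the *profiles* of a state of $\mathfrak M^{\mathsf L}$ by
$$\pi_0(x)=\langle x\cap\Sigma\rangle,\qquad \pi_{m+1}(x)=\big\langle x\cap\Sigma,\ (\{\pi_m(y)\mid xR_ky\})_{k\in J}\big\rangle.$$
Call the first entry the *type*. For profiles of the same level, let $b\sqsubseteq b'$ if the type of $b$ is contained in that of $b'$ and, for all $k$, each member of the $k$-th set of $b$ is $\sqsubseteq$ some member of the $k$-th set of $b'$. By (fc) and induction, $x\subseteq x'$ implies $\pi_m(x)\sqsubseteq\pi_m(x')$.

The *trace* of a labelled path $x_0R_{k_1}x_1\cdots R_{k_m}x_m$ with $m\le n$ is
$$\langle\pi_n(x_0),k_1,\pi_{n-1}(x_1),\dots,k_m,\pi_{n-m}(x_m)\rangle.$$
The states of the model $\mathfrak N$ are the traces, so their number is computably bounded. Put $s\le s'$ if the two traces have the same length, corresponding profiles satisfy $b\sqsubseteq b'$, and corresponding labels satisfy $k'\preceq_\Box k$. Put $sR_is'$ if $s'=s\langle k,b\rangle$ with $k\preceq_\Box i$. A literal is true at a trace if it belongs to its last type.

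*Confluence.* A trace $s$ of length less than $n$ extends to a trace $s\langle k,b\rangle$ exactly when $b$ is in the $k$-th set of its last profile. So (fc) follows from the definition of $\sqsubseteq$. For (bc), if $k\preceq_\Box i$ and $s\langle k,b\rangle\le s'\langle k',b'\rangle$, then $s\le s'$ and $k'\preceq_\Box i$.

*Conditions.* If $\mathbf{box}_{ij}\in S$, then $R_i\subseteq R_j$ in $\mathfrak N$. Consider any other link in $S$, with subscript $ij$, and let $sR_is\langle k,b\rangle$. Then $k\preceq_\lozenge i\preceq_\lozenge j$, so $k^\circ\preceq_\Box k,i,j$. Take a path with trace $s\langle k,b\rangle$. Replace its last step $xR_ky$ by a step $xR_{k^\circ}y'$ with $y'\supseteq y$. The new trace lies above $s\langle k,b\rangle$ and is both an $R_i$- and an $R_j$-successor of $s$. This gives the conditions of $\mathbf{dia}_{ij}$, $\mathbf K_{ij}$ and $\mathbf{FS}_{ij}$.

*Truth.* Let $s$ be the trace of a path of length $m$ ending in $x$. We claim that $s\Vdash\psi$ iff $\psi\in x$, for all $\psi\in\Sigma$ of depth at most $n-m$. We use two observations.

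(a) Last types grow along $\le$. Every $R_i$-edge of $\mathfrak N$ comes from a path whose last step is an $R_i$-edge of $\mathfrak M^{\mathsf L}$.

(b) If $x\subseteq x'$, repeated use of (bc) gives a path ending in $x'$ whose trace lies above $s$.

Proceed by induction on $\psi$. Literals, $\wedge$ and $\vee$ are clear. An implication or a formula $\Box_i\chi$ that belongs to $x$ is true at $s$ by (a). If it does not belong to $x$, take a witnessing $x'\supseteq x$ and apply (b). For $\Box_i\chi$, also append the witnessing $R_i$-step. If $\lozenge_i\chi\in x$, append a witnessing $R_i$-step to the given path. The converse follows from (a).

Thus $\phi$ fails at $\langle\pi_n(x)\rangle$ for any $x$ omitting $\phi$. By soundness, checking all models up to the bound that are confluent and satisfy the conditions of $S$ decides $\mathsf L$. ∎

## 5 Theories closed under substitutions

We now prepare the reductions. In this section, theories are $\mathsf{Int}^+$-theories of positive formulas over a finite set $P$ of variables.

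**Lemma 2.** *There are a finite set $P$, a positive formula $\gamma$ over $P$, and substitutions $\sigma_1,\sigma_2,\sigma_3$ of positive formulas over $P$ such that the least theory $\Theta$ containing $\gamma$ and closed under these substitutions is prime and $\Sigma^0_1$-complete.*

Fix these data and let $\sigma_4$ be the identity substitution $\mathrm{id}$. From now on, $t$ ranges over $\{1,2,3,4\}$ and $\delta$ over positive formulas over $P$. Take fresh variables $u,v$ and put
$$(u_t,v_t)=(u,v)\ \text{ for }t\le3,\qquad (u_4,v_4)=(v,u).$$

**Definition 7.** A state $x$ *transfers* if $x\Vdash u_t\to\alpha$ implies $x\Vdash v_t\to\sigma_t\alpha$, for all $t$ and all positive $\alpha$ over $P$.

**Lemma 3.** *If $x$ transfers and $x\Vdash u\to\gamma$, then $x\Vdash u\to\delta$ for all $\delta\in\Theta$.*

*Proof.* The set $\{\alpha\mid x\Vdash u\to\alpha\}$ is a theory containing $\gamma$. It is closed under $\sigma_t$ for $t\le 3$: apply Definition 7 first with $t$ and then with $4$. ∎

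Given $i,j\in J$, a finite set $U$ of variables, a positive formula $s$, and substitutions $\sigma,\tau$ of positive formulas, define
$$\mathrm{Syn}_U(s;\sigma,\tau)=\bigwedge_{k\in\{i,j\}}\ \bigwedge_{p\in U}\Big(\big(\sigma p\to\Box_k(s\to\tau p)\big)\wedge\big(\lozenge_k(s\wedge\tau p)\to\sigma p\big)\Big).$$

**Lemma 4.** *Let $x$ be a state of a confluent model. Let $B$ be the set of pairs $(x',y)\in R_i\cup R_j$ with $x'\ge x$ and $y\Vdash s$. The following are equivalent:*

1. *$x\Vdash\mathrm{Syn}_U(s;\sigma,\tau)$;*
2. *$x'\Vdash\sigma p$ iff $y\Vdash\tau p$, for all $(x',y)\in B$ and $p\in U$;*
3. *$x'\Vdash\sigma\alpha$ iff $y\Vdash\tau\alpha$, for all $(x',y)\in B$ and all positive $\alpha$ over $U$.*

*Proof.* Items 1 and 2 are equivalent by (1) and (bc), and item 3 contains item 2. To derive item 3, note that $B$ is confluent, since $s$ persists, and use induction on $\alpha$. Only implication needs attention. A state above $x'$ witnessing the failure of $\sigma(\alpha\to\beta)$ is related by (fc) to a state above $y$. By the induction hypothesis, that state witnesses the failure of $\tau(\alpha\to\beta)$. The converse uses (bc). ∎

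Our countermodels are assembled from the following pieces. Let $Z$ be the set of prime theories containing $\Theta$, ordered by inclusion. Its least element is $\Theta$. Make $p\in P$ true at $z$ iff $p\in z$. As usual, $z\Vdash\alpha$ iff $\alpha\in z$.

For $z\in Z$, put $z^t=\{\alpha\mid\sigma_t\alpha\in z\}$. This is in $Z$, as $\Theta$ is closed under $\sigma_t$. The map $z\mapsto z^t$ is monotone, so it satisfies (fc). It also satisfies (bc). Indeed, let $z^t\subseteq y\in Z$. The set $\Delta=\{\sigma_t\beta\mid\beta\notin y\}$ is closed under $\vee$. The theory generated by $z\cup\sigma_t[y]$ misses $\Delta$, since otherwise $\alpha\to\beta\in z^t$ for some $\alpha\in y$ and $\beta\notin y$. A prime extension $z'$ missing $\Delta$ has $(z')^t=y$.

**Definition 8.** The poset $C$ has a root $\rho$ below two disjoint copies $Z\times\{u\}$ and $Z\times\{v\}$ of $Z$. The variables true at $(z,w)$ are $w$ and those in $z$. No variable is true at $\rho$.

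The poset $D$ is $Z$ with a new root $d$, at which the same variables are true as at $\Theta$.

The relations $E_t,E_t'\subseteq C\times D$ are
$$E_t=\{((z,u_t),z),\ ((z,v_t),z^t)\mid z\in Z\}\cup\{((\Theta,u_t),d)\},\qquad E'_t=E_t\cup\{(\rho,d)\}.$$

The relation $E_t$ is confluent by the preceding paragraph. So is $E'_t$, because $E_t$ has domain $C\setminus\{\rho\}$ and range $D$. We have $\rho\Vdash u\to\delta$ iff $\delta\in\Theta$. Finally, for $cE_tb$ and $p\in P$,
$$b\Vdash p\iff\begin{cases}c\Vdash p&\text{if }c\Vdash u_t,\\ c\Vdash\sigma_tp&\text{if }c\Vdash v_t.\end{cases}\tag{2}$$

## 6 Undecidability

Call a model *$S$-suitable* if it is confluent, satisfies the conditions of $S$, and has all $R_k$ reflexive and transitive. Below, $s_1,\dots,s_4,f,f',N_0$ are fresh variables. In the countermodels, $V^-$ is empty and a variable is true only where stated.

We first treat the failure of (T1). Here a link makes one state accessible from two comparable states.

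**Proposition 2.** *If $S$ violates (T1), one can compute from $\delta$ a formula $\Phi_\delta$ of modal depth one that belongs to $\mathsf{IN4K}^\pm\oplus S$ if $\delta\in\Theta$, and fails in an $S$-suitable model otherwise.*

*Proof.* Fix $i\not\preceq_\lozenge j$ such that $S$ contains $\mathbf{box}_{ij}$, $\mathbf K_{ij}$ or $\mathbf{FS}_{ij}$. Let $H$ be the conjunction of $u\to\gamma$ and, for all $t$,

- (a1) $\big(u_t\to\mathrm{Syn}_P(s_t;\mathrm{id},\mathrm{id})\big)\wedge\big(v_t\to\mathrm{Syn}_P(s_t;\sigma_t,\mathrm{id})\big)$;
- (a2) $\lozenge_is_t$;
- (a3) $\big(\lozenge_js_t\vee\lozenge_i(s_t\wedge f)\big)\to u\vee v$;
- (a4) $v_t\to\Box_i(s_t\to f)\wedge\Box_j(s_t\to f)$.

Put $\Phi_\delta=H\to\big((u\to\delta)\vee u\vee v\big)$.

*Suppose $\delta\in\Theta$.* In a confluent model satisfying the conditions of $S$, let $x\Vdash H$ and $x\nVdash u\vee v$. By Theorem 1 and Lemma 3, it suffices to show that $x$ transfers.

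Fix $t$ and apply the condition of our link to an edge given by (a2). In each of the three cases we obtain $x'\ge x$ and $y\Vdash s_t$ with
$$xR_iy,\qquad x'(R_i\cup R_j)y,\qquad x'\Vdash\lozenge_js_t.$$
By (a3), $y\nVdash f$ and $x'\Vdash u\vee v$. By (a4), $x'\nVdash v_t$. Hence $x'\Vdash u_t$.

Now let $x\Vdash u_t\to\alpha$. Then $x'\Vdash\alpha$, so $y\Vdash\alpha$ by (a1) and Lemma 4. If $x\le x''\Vdash v_t$, then (fc) gives $y'\ge y$ with $x''R_iy'$. Since $y'\Vdash s_t\wedge\alpha$, (a1) and Lemma 4 give $x''\Vdash\sigma_t\alpha$. So $x\Vdash v_t\to\sigma_t\alpha$.

*Suppose $\delta\notin\Theta$.* Take the disjoint union of $C$ and four copies $D_t$ of $D$, with roots $d_t$. Make $s_t$ true on $D_t$ and $f$ true on each $D_t\setminus\{d_t\}$. Regard $E_t$ and $E'_t$ as relations from $C$ to $D_t$, and put
$$R_k=\begin{cases}\mathrm{Id}\cup\bigcup_tE'_t&\text{if }i\preceq_\lozenge k,\\ \mathrm{Id}\cup\bigcup_tE_t&\text{otherwise.}\end{cases}$$
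These relations are confluent, reflexive and transitive.

Consider a link in $S$ with subscript $kl$. Its condition holds if $R_k\subseteq R_l$. Otherwise $i\preceq_\lozenge k$ and $i\not\preceq_\lozenge l$, so the link is not $\mathbf{dia}_{kl}$. Only the edges $(\rho,d_t)$ need checking, and $x'=(\Theta,u_t)$, $y'=d_t$ satisfy the other three conditions. So the model is $S$-suitable.

We check $H$ at $\rho$. The formula $u\to\gamma$ holds since $\gamma\in\Theta$, and (a1) follows from (2) and Lemma 4. For (a2) and (a3), the only $R_i$-successor of $\rho$ in $D_t$ is $d_t$, and $\rho$ has no $R_j$-successor there. All other points of $C$ satisfy $u\vee v$. Formula (a4) holds because no point $(z,v_t)$ is related to $d_t$. As $u\to\delta$, $u$ and $v$ fail at $\rho$, so does $\Phi_\delta$. ∎

When only (T2) fails, the two diamonds may be equivalent, and then (a2) and (a3) imply $u\vee v$. We therefore use the converses of $E_t$ and $E_t'$. The hard part is to attach four such configurations to one state, which we do in four stages.

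**Proposition 3.** *If $S$ satisfies (T1) and violates (T2), one can compute from $\delta$ a formula $\Psi_\delta$ of modal depth one that belongs to $\mathsf{IN4K}^\pm\oplus S$ if $\delta\in\Theta$, and fails in an $S$-suitable model otherwise.*

*Proof.* Whether (T2) fails at an index depends only on its $\preceq_\lozenge$-equivalence class. Choose $i$ to be $\preceq_\Box$-minimal in a class where it fails. Since $i$ cannot serve as $i^\circ$, there is $j$ with $i\preceq_\lozenge j$ and $i\not\preceq_\Box j$. In particular, $\mathbf{dia}_{ij}$ is provable. By (T1) and minimality,
$$i\preceq_\lozenge k\preceq_\Box i\quad\text{implies}\quad i\preceq_\Box k.\tag{3}$$

Introduce the abbreviations
$$\begin{aligned}
N_t&=\Box_j\big(s_t\to(f\to f')\big),\\
O&=\textstyle\bigwedge_t\mathrm{Syn}_{P\cup\{u,v\}}(s_t;\mathrm{id},\mathrm{id}),\\
M_t&=\mathrm{Syn}_P(s_t\wedge u_t;\mathrm{id},\mathrm{id})\wedge\mathrm{Syn}_P(s_t\wedge v_t;\mathrm{id},\sigma_t)\\
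&\qquad\wedge\Box_j(s_t\to u\vee v)\wedge\big(\lozenge_j(s_t\wedge v_t)\to\Box_i(s_t\to u\vee v)\big).
\end{aligned}$$
Let $G_\delta$ be the conjunction of $u\to\gamma$ and, for all $t$,

- (b1) $\lozenge_is_t$;
- (b2) $\lozenge_j\big(s_t\wedge(f\to f')\big)\to N_{t-1}$;
- (b3) $\lozenge_i(s_t\wedge f)\to M_t\vee\Box_i(s_t\to f')$;
- (b4) $\lozenge_j(s_4\wedge f)\to O\vee N_4$;
- (b5) $\big((u\to\delta)\vee u\vee v\big)\to N_4$.

Put $\Psi_\delta=G_\delta\to N_0$.

*Suppose $\delta\in\Theta$.* Work in the canonical model, which satisfies the condition of $\mathbf{dia}_{ij}$. Assume for contradiction that $x_0\Vdash G_\delta$ and $x_0\nVdash N_0$. We construct $x_0\le x_1\le\dots\le x_4$ with $x_t\nVdash N_t$.

Given $x_{t-1}$, (b1) provides an $R_i$-successor satisfying $s_t$. Above it lies an $R_j$-successor of $x_{t-1}$, at which $f\to f'$ fails by (b2). So above both successors there is $y_t$ with $y_t\Vdash s_t\wedge f$ and $y_t\nVdash f'$. Applying (bc) to each relation gives $x_t,m_t\ge x_{t-1}$ with
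$$x_tR_jy_t\qquad\text{and}\qquad m_tR_iy_t.$$
Then $x_t\nVdash N_t$, and $m_t\Vdash M_t$ by (b3).

Let $x=x_4$. By (b4), $x\Vdash O$. By (b5), the formulas $u\to\delta$, $u$ and $v$ fail at $x$. We show that $x$ transfers, contradicting Lemma 3.

Fix $t$. By (fc) there is $y\ge y_t$ with $xR_jy$. By (bc) there is $m\ge m_t$ with $mR_iy$, and $m\Vdash M_t$. By $O$ and Lemma 4, $x$ and $y$ agree on positive formulas over $P\cup\{u,v\}$. In particular, $y\nVdash u\vee v$. Take $y'\ge y$ with $mR_jy'$. The last two conjuncts of $M_t$ give $y'\Vdash u\vee v$ and $y'\nVdash v_t$. Hence $y'\Vdash u_t$.

Let $x\Vdash u_t\to\alpha$. Then $y\Vdash u_t\to\alpha$, so $y'\Vdash\alpha$. The first conjunct of $M_t$ gives $m\Vdash\alpha$. If $y\le y''\Vdash v_t$, then (bc) gives $m'\ge m$ with $m'R_iy''$, and the second conjunct gives $y''\Vdash\sigma_t\alpha$. So $v_t\to\sigma_t\alpha$ is true at $y$, and hence at $x$.

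*Suppose $\delta\notin\Theta$.* The countermodel is the disjoint union of posets $X,Y_1,\dots,Y_4$.

- $X$ consists of $C$, a chain $r_0<r_1<r_2<r_3<r_4=\rho$ ending in its root, and four copies $D_t$ of $D$. The root $d_t$ of $D_t$ is placed immediately above $r_{t-1}$. The variable $N_0$ is true on $X\setminus\{r_0\}$.
- $Y_t$ consists of a copy $C_t=\{c_t\mid c\in C\}$ of $C$ and two points $y_t^0<y_t^1<\rho_t$. The variable $s_t$ is true on $Y_t$, $f$ on $Y_t\setminus\{y^0_t\}$, and $f'$ on $C_t$.

The copies keep their valuations. Define relations $Q_1,Q_2$ from $X$ to $\bigcup_tY_t$. For each $t$, they have the following *common* edges:

- (e1) $(r_n,y_t^0)$ for $n<t$, and $(r_n,\rho_t)$ for $n\ge t$;
- (e2) $(c,c_t)$ for $c\in C$;
- (e3) $(b,c_t)$ for $b\in D_t$ with $cE_tb$;
- (e4) all pairs in $D_{t'}\times C_t$ for $t'\ne t$.

In addition, $Q_1$ contains $(d_t,y_t^1)$ and $(d_t,\rho_t)$, and $Q_2$ contains $(r_t,y_t^1)$.

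Both relations are confluent. Each of (e2), (e3), (e4) is confluent by itself, so consider the other edges. For (fc), every point of $X$ has a common edge into $Y_t$, and every point except $r_0,\dots,r_{t-1}$ has one into $C_t$. For (bc) at an edge starting in some $r_n$, match $c_t$ with $c$. If $y^1_t$ must be matched, use $d_t$ for $Q_1$ and $r_t$ for $Q_2$. For (bc) at the two extra edges from $d_t$, use the converse of $E_t'$.

The edges $(r_t,\rho_t)$ and $(d_t,(\Theta,u_t)_t)$ are common. Therefore
$$x(Q_1\cup Q_2)y\quad\text{implies}\quad x(Q_1\cap Q_2)y'\text{ for some }y'\ge y.\tag{4}$$

Let $R_k$ be the union of $\mathrm{Id}$, of $Q_1$ if $i\preceq_\Box k$, and of $Q_2$ if $i\preceq_\lozenge k$ and $k\not\preceq_\Box i$. Each $R_k$ is confluent, reflexive and transitive. If $i\preceq_\lozenge k$, then $R_k$ contains $Q_1$ or $Q_2$ by (3). Otherwise $R_k=\mathrm{Id}$. In particular, $R_i=\mathrm{Id}\cup Q_1$ and $R_j=\mathrm{Id}\cup Q_2$.

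By construction and (T1), $k\preceq_\Box l$ implies $R_k\subseteq R_l$, which settles the $\mathbf{box}$ links. Any other link in $S$, with subscript $kl$, has $k\preceq_\lozenge l$. So either $R_k=\mathrm{Id}\subseteq R_l$, or both relations contain $Q_1\cap Q_2$. In the latter case (4) gives the condition with $x'=x$. Thus the model is $S$-suitable.

It remains to check $G_\delta$ throughout $X$. The formula $u\to\gamma$ and (b1) are clear. For $0\le n\le4$, the points of $X$ where $N_n$ fails are exactly $r_0,\dots,r_n$.

For (b2), the only successor of $r_n$ in $Y_t$, when $n<t$, is $y_t^0$, where $f\to f'$ fails.

For (b3), the antecedent fails at $r_0,\dots,r_{t-1}$. On $D_t$, the formula $M_t$ holds. Its first two conjuncts follow from (2) and Lemma 4. The third holds because $\rho$ is outside the domain of $E_t$. In the fourth, the antecedent fails at $d_t$ and the consequent holds on $D_t\setminus\{d_t\}$. The remaining points of $X$ form an upward closed set whose $R_i$-successors in $Y_t$ lie in $C_t$. So $\Box_i(s_t\to f')$ holds there.

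For (b4), the antecedent fails at $r_0,\dots,r_3$. At $r_4=\rho$, the formula $O$ holds by Lemma 4. Indeed, the edges from $C$ to the sets $Y_t$ are those in (e2) and $(\rho,y_4^1)$, and their ends agree on $P\cup\{u,v\}$.

For (b5), the antecedent fails at every $r_n$, since $\delta\notin\Theta$.

Hence $\Psi_\delta$ fails at $r_0$. ∎

We can now state the main result. By the *finite model property* we mean that every non-theorem fails on a finite frame validating the logic.

**Theorem 3 (Dichotomy).** *Let $S$ be a set of links and $\mathsf L=\mathsf{IN4K}^\pm\oplus S$. Then $\mathsf L$ is decidable iff $\mathsf L$ has the finite model property iff $S$ is tame.*

*If $S$ is not tame, $\mathsf L$ is $\Sigma^0_1$-complete, even for formulas of modal depth one in a fixed finite set of variables. This remains true after adding, for any indices $k$, any of*
$$\Box_k\phi\to\phi,\quad\phi\to\lozenge_k\phi,\quad\Box_k\phi\to\lozenge_k\phi,\quad\Box_k\phi\to\Box_k\Box_k\phi,\quad\lozenge_k\lozenge_k\phi\to\lozenge_k\phi.$$

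*Proof.* Theorem 2 covers tame $S$. Suppose $S$ is not tame. The listed schemes are valid on confluent frames with reflexive and transitive relations. So Proposition 2 or 3 gives a many-one reduction of $\Theta$ to $\mathsf L$ and to each of these extensions. All of them are recursively enumerable.

Validity of finitely many schemes on a finite frame is decidable. The finite model property would therefore make the complement of $\mathsf L$ recursively enumerable too, which is impossible. ∎

**Corollary 1.** *For one agent, exactly 57 of the 256 sets of links are tame. They axiomatise exactly six logics:*

- $\mathsf{IN4K}^\pm$;
- *$\mathsf{IN4K}^\pm\oplus\{\mathbf{box}_{ij},\mathbf{dia}_{ij}\}$ for $\{i,j\}=\{+,-\}$;*
- *$\mathsf{IN4K}^\pm\oplus\{\mathbf{box}_{ij},\mathbf{dia}_{ij},\mathbf{dia}_{ji}\}$ for $\{i,j\}=\{+,-\}$;*
- $\mathsf{IN4K}^1=\mathsf{IN4K}^\pm\oplus\{\Join_\Box,\Join_\lozenge\}$.

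*In particular, the extensions of $\mathsf{IN4K}^\pm$ by $\Join_\Box$, by $\Join_\lozenge$, and by $\{\curlyvee_\Box,\curlyvee_\lozenge\}$ are undecidable.*

*Proof.* A set without $\mathbf{dia}$ links is tame iff it is empty. A set whose only $\mathbf{dia}$ link is $\mathbf{dia}_{ij}$ is tame iff it contains $\mathbf{box}_{ij}$ and no link with subscript $ji$. There are 8 such sets, and in them $\mathbf K_{ij}$ and $\mathbf{FS}_{ij}$ are derivable. A set with both $\mathbf{dia}$ links is tame iff it contains a $\mathbf{box}$ link. There are 48 such sets. In them the two diamonds are equivalent, so all $\mathbf K$ and $\mathbf{FS}$ links are derivable.

Frames in which $\le$ is equality separate the first three logics from each other and from the last three. To separate the last three, take states $x,y,y'$ with $y<y'$ as the only strict inequality, $R_i=\{(x,y')\}$ and $R_j=\{(x,y),(x,y')\}$. This confluent frame validates $\mathbf{box}_{ij}$ and both $\mathbf{dia}$ links, but not $\mathbf{box}_{ji}$. ∎

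By Lemma 1, $\mathsf{IN4K}^1$ is the logic of confluent frames with a single relation. In the $\curlyvee$-birelational frames of [5], one relation governs the truth and falsity of $\Box$, and another those of $\lozenge$. Let $\mathsf{IN4K}^\curlyvee$ be the logic of the confluent frames of this kind.

**Corollary 2.** *For one agent, $\mathsf{IN4K}^\pm$, $\mathsf{IN4K}^\curlyvee$ and the logic $\mathsf{IN4K}^1$ of the confluent frames that are both $\pm$- and $\curlyvee$-birelational are decidable. The sum $\mathsf{IN4K}^\pm\oplus\mathsf{IN4K}^\curlyvee$ is undecidable.*

*Proof.* On confluent $\curlyvee$-frames the negation axioms are valid, and (1) holds with $\lozenge_+$ and $\lozenge_-$ exchanged. So the proofs of Theorems 1 and 2 apply with $S=\varnothing$ after this renaming. They show that $\mathsf{IN4K}^\curlyvee$ is decidable and is axiomatised by replacing $\mathbf K_{ii},\mathbf{FS}_{ii}$ with the four $\mathbf K$ and $\mathbf{FS}$ links. The sum is $\mathsf{IN4K}^\pm$ with these four links, and they violate (T1). ∎

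Finally, let $J$ be any finite set. The multimodal logic $\mathsf{IK}_J$ has primitive $\Box_i,\lozenge_i$ for $i\in J$, and has $\bot$ instead of ${\sim}$. Its calculus replaces the negation axioms of Definition 4 with $\bot\to\phi$ and $\lozenge_i\bot\to\bot$.

**Theorem 4.** *Theorem 3 holds with $\mathsf{IK}_J$ in place of $\mathsf{IN4K}^\pm$.*

*Proof.* Use the semantics (1), with $\bot$ true nowhere, and keep only consistent prime theories in the canonical model. The proof of Lemma 1 produces only consistent theories: the set $\Delta$ contains $\bot$ in its Claim A and $\Box_i\bot$ in its Claim B. The proofs of Theorem 2 and Propositions 1–3 use neither strong negation nor the form of $J$, so they apply unchanged. ∎

## 7 Conclusion and perspectives

Over confluent frames, the axioms that connect verification with falsification preserve decidability exactly when they are tame. For the other sets of links, no complete calculus can have a terminating proof search. The usual axioms of reflexivity, seriality and transitivity do not change this.

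Two questions remain open here. First, Theorem 2 does not cover transitive relations. It would be interesting to know whether the methods of [3,6,13] show that tameness suffices there too. Second, our reductions use both (fc) and (bc), so links over the other confluence classes need a separate classification.

## Appendix

### Proof of Lemma 1

We follow the canonical model argument for $\mathsf{IK}$ [4,16], keeping track of the indices. Call a possibly empty set $\Delta$ *directed* if the disjunction of any two members provably implies a member. By Zorn's lemma, a theory missing a directed set $\Delta$ extends to a theory $y$ that is maximal among those missing $\Delta$. For every $\phi\notin y$ there is then $\chi\in\Delta$ with $\phi\to\chi\in y$. It follows that $y$ is prime. Let $x$ be a prime theory.

**Claim A.** *If $\Gamma$ is a theory with $\lozenge_i\Gamma\subseteq x$, there is a prime $y\supseteq\Gamma$ such that $xR_iy$, and $\Box_j^{-1}x\subseteq y$ whenever $\mathbf K_{ij}$ is provable.*

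The set $\Delta=\{\chi\mid\lozenge_i\chi\notin x\}$ is closed under $\vee$. Take a maximal $y\supseteq\Gamma$ missing $\Delta$, so that $\lozenge_iy\subseteq x$. Suppose $\Box_j\phi\in x$ and $\phi\notin y$. Then $\phi\to\chi\in y$ for some $\chi\in\Delta$. Hence $x$ contains both $\lozenge_i(\phi\to\chi)$ and $\Box_j((\phi\to\chi)\to\chi)$. By $\mathbf K_{ij}$ it contains $\lozenge_i\chi$, a contradiction. The case $j=i$ gives $xR_iy$.

**Claim B.** *If $y$ is prime and $\Box_i^{-1}x\subseteq y$, there is a prime $x'\supseteq x$ such that $x'R_iy$, and $\lozenge_jy\subseteq x'$ whenever $\mathbf{FS}_{ij}$ is provable.*

The set $\Delta=\{\Box_i\chi\mid\chi\notin y\}$ is directed. Take a maximal $x'\supseteq x$ missing $\Delta$, so that $\Box_i^{-1}x'\subseteq y$. Suppose $\phi\in y$ and $\lozenge_j\phi\notin x'$. Then $\lozenge_j\phi\to\Box_i\chi\in x'$ for some $\chi\notin y$. By $\mathbf{FS}_{ij}$, $\Box_i(\phi\to\chi)\in x'$. So $\chi\in y$, a contradiction. The case $j=i$ gives $x'R_iy$.

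Claim A yields (fc) and Claim B yields (bc). For the truth lemma it suffices to consider normal formulas, using induction and (1). The propositional cases are standard. If $\lozenge_i\phi\in x$, apply Claim A to the theory generated by $\phi$. If $\Box_i\phi\notin x$, extend the theory $\Box_i^{-1}x$ to a prime theory omitting $\phi$ and apply Claim B. The converse directions follow from the definition of $R_i$.

For the conditions, let $xR_iy$.

- With $\mathbf{box}_{ij}$ we have $\Box_j^{-1}x\subseteq y$. Apply Claim B for $j$.
- With $\mathbf{dia}_{ij}$ we have $\lozenge_jy\subseteq x$. Apply Claim A for $j$. If both of these links are provable, the two inclusions say that $xR_jy$.
- With $\mathbf K_{ij}$, Claim A gives $y'\supseteq y$ such that $xR_iy'$ and $\Box_j^{-1}x\subseteq y'$. Apply Claim B for $j$.
- With $\mathbf{FS}_{ij}$, Claim B gives $x'\supseteq x$ such that $x'R_iy$ and $\lozenge_jy\subseteq x'$. Apply Claim A for $j$. ∎

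### Proof of Lemma 2

Coding counters by points of a ladder-shaped Kripke model is the method behind undecidable superintuitionistic calculi; see [14] and [2, Ch. 16]. We need a version without $\bot$ that uses only three substitutions.

By [11], there is a deterministic two-counter machine for which the set of configurations leading to the halting state $q_h$ is $\Sigma_1^0$-complete. Let $P$ consist of its states, two variables $e,g$, and four triples $\bar p,\bar r,\bar p^*,\bar r^*$, each indexed by $b\in\mathbb Z_3$. For a triple $\bar p$, define
$$\lambda_0^b=p_b,\qquad\lambda_{n+1}^b=\lambda_n^b\to\lambda_n^{b+1}\vee\lambda_n^{b+2},\qquad\nu_n(\bar p)=\bigwedge_b\lambda_{n+1}^b\to\bigvee_b\lambda_n^b.$$
Let $\sigma_1$ send $p_b$ to $\lambda_1^b(\bar p)$, and let $\sigma_2$ act likewise on $\bar r$. Let $\sigma_3$ replace $\bar p,\bar r$ with $\bar p^*,\bar r^*$. All other variables are fixed. Then $\sigma_1\nu_n(\bar p)=\nu_{n+1}(\bar p)$ and $\sigma_2\nu_n(\bar r)=\nu_{n+1}(\bar r)$.

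Write $[q,\alpha,\beta]$ for $e\to q\vee\alpha\vee\beta$. Let $\gamma_0$ be the conjunction of $[q_h,\nu_0(\bar p),\nu_0(\bar r)]$ and the following formulas. For an instruction "in $q$, increment the first counter and go to $q'$", take
$$[q',\nu_1(\bar p),\nu_0(\bar r)]\to[q,\nu_0(\bar p),\nu_0(\bar r)]\vee e.$$
For "in $q$, go to $q'$ if the first counter is zero, and otherwise decrement it and go to $q''$", take
$$\begin{gathered}
{}[q',\nu_0(\bar p^*),\nu_0(\bar r)]\to[q,\nu_0(\bar p^*),\nu_0(\bar r)]\vee e,\\
{}[q'',\nu_0(\bar p),\nu_0(\bar r)]\to[q,\nu_1(\bar p),\nu_0(\bar r)]\vee e.
\end{gathered}$$
Treat the second counter symmetrically, and put $\gamma=g\to\gamma_0$.

The theory $\Theta$ is generated by the formulas $g\to\theta\gamma_0$, where $\theta$ ranges over compositions of the three substitutions. It is prime. Indeed, place two Kripke models of $\Theta$ refuting $\alpha$ and $\beta$ above a new root at which no variable is true. The generators are true at this root and $\alpha\vee\beta$ fails there.

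For a configuration $c=(q,m,n)$, put $\langle c\rangle=[q,\nu_m(\bar p^*),\nu_n(\bar r^*)]$ and $\delta_c=g\to\langle c\rangle\vee e$. We show that $\delta_c\in\Theta$ iff the machine halts from $c$. As $m,n$ vary, the conjuncts of $\sigma_3\sigma_1^m\sigma_2^n\gamma_0$ are exactly
$$\langle c_1\rangle\ \text{ for $c_1$ in state }q_h,\qquad\langle c_2\rangle\to\langle c_1\rangle\vee e\ \text{ for transitions }c_1\mapsto c_2.\tag{5}$$
If the machine halts from $c$, backward induction along the run gives $\delta_c\in\Theta$.

Conversely, apply $\sigma_3$ to a derivation of $\delta_c$ from the generators. This fixes $\delta_c$. Each $\sigma_3\theta$ equals some $\sigma_3\sigma_1^m\sigma_2^n$, because $\sigma_1$ and $\sigma_2$ commute and nothing changes after the first application of $\sigma_3$. Hence $\langle c\rangle\vee e$ follows from $g$ and (5). It remains to refute this consequence when the machine does not halt from $c$.

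A *ladder* has points $w_n^b$ and $o_n$ for $n\ge0$ and $b\in\mathbb Z_3$. Its order is generated by
$$w_{n+1}^b<w_n^{b+1},w_n^{b+2},\qquad o_n<w_n^0,w_n^1,w_n^2.$$
Take two disjoint ladders. For each configuration $(q,m,n)$ from which the machine does not halt, add a point below $o_m$ of the first ladder and $o_n$ of the second. Add a root below everything.

Make $g$ true everywhere and $e$ everywhere except at the root. Let $q$ fail exactly at the root and at the configuration points with state $q$. Let $p_b^*$ fail exactly at the points $\le w_0^b$ of the first ladder, and treat $r^*_b$ likewise in the second.

The only point that is $\le w_n^{b+1}$ and $\le w_n^{b+2}$ but not $\le w_n^b$ is $w_{n+1}^b$. So, by induction, $\lambda_n^b(\bar p^*)$ fails exactly at the points $\le w_n^b$. Next, a point below all three $w_n^b$ and below no $w_{n+1}^b$ is $\le o_n$, and $o_n$ is such a point. So $\nu_n(\bar p^*)$ fails exactly at the points $\le o_n$. The same holds for $\bar r^*$ in the second ladder.

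Consequently, $\langle c_1\rangle$ fails at the root iff the model has a point for $c_1$, that is, iff the machine does not halt from $c_1$. All formulas in (5) are therefore true at the root, while $\langle c\rangle\vee e$ fails there. Since $\Theta$ is recursively enumerable, it is $\Sigma_1^0$-complete. ∎
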